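# Almost linear time Fourier transforms for general permutation equivariant layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation equivariant linear layer becomes a collection of independent matrix products once its input and output are written in Fourier space. Nearly linear algorithms for reaching Fourier space have been available only for special actions of the symmetric group, such as those on tensors, subsets and rankings. We prove that whenever $\mathbb S_n$ permutes $N$ coordinates, with or without signs, the change of basis can be carried out exactly in $N^{1+o(1)}$ arithmetic operations, uniformly in $n$ and in the action. The exponent is optimal. Consequently, the general equivariant layer costs the same as its Fourier space weight multiplications, up to an almost linear term. We also obtain an isometric variant, and an almost linear time Clebsch–Gordan transform for every pair of irreducible representations of $\mathbb S_n$.

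## 1 Introduction

Requiring a neural network to respect a symmetry leaves only a small family of admissible linear layers (Cohen & Welling, 2016; Ravanbakhsh et al., 2017; Kondor & Trivedi, 2018). For the symmetric group $\mathbb S_n$, this family was determined for vectors by Zaheer et al. (2017) and for tensors by Maron et al. (2019). Thiede, Hy and Kondor (2020, Theorem 3) gave a normal form that covers every action: in Fourier space, a layer multiplies each Fourier matrix by a weight matrix. Later work has supplied faster bases for tensor layers (Pan & Kondor, 2022; Godfrey et al., 2023), layers for symmetric tensors (Pearce-Crump, 2025), and explicit irreducible decompositions for several architectures (Sverdlov et al., 2024).

The normal form gives no control over the change of basis, which for an activation with $N$ entries is an $N\times N$ matrix. Fast algorithms are known in special cases. Clausen (1989) and Maslen (1998) transform functions on $\mathbb S_n$ itself, the latter in $O(n^2 n!)$ operations. Clausen and Hühne (2017) reach linear time on $\mathbb S_n/\mathbb S_{n-k}$ for fixed $k$, and Iglesias and Natale (2019) treat functions on $k$-element subsets. Hansen et al. (2021) allow arbitrary permutation actions. Their bounds, however, depend on the multiplicities of the irreducible representations, which can be as large as a fixed power of $N$. To our knowledge, no bound with exponent one was known for general actions.

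In this paper we strengthen the theorem of Thiede, Hy and Kondor by showing that, for **every** permutation action of $\mathbb S_n$, the normal form holds with changes of basis that cost $N^{1+o(1)}$ operations. No assumption is made on the order of the action, its stabilizers or its multiplicities, and fast matrix multiplication is not used. The same bound holds for tensor products of Fourier space activations.

## 2 Actions of the symmetric group

By an *action* we mean a space $M=\mathbb R^N$, with its standard coordinates, on which $\mathbb S_n$ acts by orthogonal matrices $T_\sigma$. The following cases will concern us.

1. **Tensor actions.** The group relabels all indices of a $k$'th order tensor simultaneously. Sets and adjacency matrices correspond to $k=1$ and $k=2$.
2. **General permutation actions.** Each $T_\sigma$ is a permutation matrix, so every pointwise nonlinearity is equivariant. Such an action is a direct sum of spaces $M_H=\mathbb R[\mathbb S_n/H]$, where $H$ may be any subgroup. For example, the coordinates may be indexed by the labeled copies of a graph with automorphism group $H$.
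3. **Signed permutation actions.** Each $T_\sigma$ permutes the coordinates and changes some signs, as for antisymmetric tensors. This includes the previous two cases.
4. **Irreducible actions.** For a partition $\lambda\vdash n$, we write $V_\lambda=\mathbb R^{d_\lambda}$ for the irreducible representation $\rho_\lambda$ in Young's orthogonal form. Up to reordering coordinates, its restriction to $\mathbb S_{n-1}$ is $\bigoplus V_{\lambda^-}$, where $\lambda^-$ runs over the diagrams obtained by deleting one box (James & Kerber, 1981).

The *type* of an action is the list $\tau=(\tau_\lambda)$ of the multiplicities with which the $V_\lambda$ occur in it.

### 2.1 Counting operations

We use linear straight-line programs, the standard model for Fourier transforms on groups (Bürgisser et al., 1997, Chapter 13). One operation forms $\alpha x+\beta y$ from two available values, with precomputed real constants $\alpha,\beta$. Copying, reordering and discarding values are free. So is rescaling a single value: such factors can be merged into later operations, and charging for them would add at most one operation per output.

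We write $L(A)$ for the least number of operations that computes a linear map $A$. Its cost *per entry* is $L(A)$ divided by the number of inputs. An $r\times r$ matrix costs at most $r(r-1)$ operations. Reversing a program gives the transposition principle,
$$L(A^\top)\le L(A)+(\text{number of rows of }A).$$

Logarithms are to base 2, and
$$\varepsilon(N)=\frac{\log\log\log N}{\log\log N}.$$
Bounds involving $\varepsilon(N)$ are for $N$ above an absolute constant. All implied constants are absolute, so they do not depend on $n$ or on the action.

## 3 Fourier space layers

**Definition 1.** A *Fourier embedding* of an action $M$ is an injective linear map
$$\Phi\colon f\mapsto (F_\lambda)_{\lambda\vdash n},\qquad F_\lambda\in\mathbb R^{d_\lambda\times r_\lambda},$$
such that $\Phi(T_\sigma f)=(\rho_\lambda(\sigma)F_\lambda)_\lambda$ for all $\sigma$. It is a *Fourier transform* if it is bijective, that is, if $r_\lambda=\tau_\lambda$ for all $\lambda$.

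Every action has an orthogonal Fourier transform. The normal form of Thiede et al., a consequence of Schur's lemma, says that the equivariant linear maps between two spaces of Fourier matrices are the maps
$$m_W\colon (F_\lambda)_\lambda\mapsto(F_\lambda W_\lambda)_\lambda. \tag{1}$$
Our main result makes this normal form fast.

**Theorem 1.** *Every signed permutation action $M$ of $\mathbb S_n$ of dimension at most $N$ has a Fourier transform $\Phi_M$ with*
$$L(\Phi_M),\ L(\Phi_M^\top)\ \le\ N^{1+O(\varepsilon(N))}.$$
*If $M$ and $M'$ are two such actions, of types $\tau$ and $\tau'$, then the equivariant linear maps $M\to M'$ are exactly*
$$\phi=\Phi_{M'}^\top\, m_W\,\Phi_M,\qquad W_\lambda\in\mathbb R^{\tau_\lambda\times\tau'_\lambda},$$
*and $\phi$ determines the weights uniquely.*

The exponent one cannot be lowered. For a transitive permutation action on $N$ points, $F_{(n)}$ is a nonzero multiple of the sum of all entries, which takes $N-1$ operations.

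**Corollary 2.** *For $M$ and $M'$ as in Theorem 1, with $\phi$ ranging over all equivariant linear maps,*
$$\Big|\max_\phi L(\phi)-\max_W L(m_W)\Big|\le N^{1+O(\varepsilon(N))}.$$
*In particular, every such map can be evaluated in $\sum_\lambda d_\lambda\tau_\lambda\tau'_\lambda+N^{1+O(\varepsilon(N))}$ operations.*

To compare with earlier methods, consider scores assigned to all partitions of $n$ objects into unlabeled triples. Here $N=(n!)^{2/3+o(1)}$, so lifting to the whole group and applying Maslen's algorithm costs $N^{3/2+o(1)}$. Multiplying directly by a dense matrix on each multiplicity space costs about
$$\sum_\lambda d_\lambda\tau_\lambda^2\ \ge\ \frac{N^2}{\sum_\lambda d_\lambda}=N^{5/4-o(1)}.$$
Theorem 1 gives $N^{1+o(1)}$.

### 3.1 Outline of the construction

The proof rests on a structural fact. Every $H\le\mathbb S_n$ contains a subgroup $H_1\times H_2$ of index $2^{O(n\log\log n)}$, whose factors act on complementary sets of at most $2n/3$ points.

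We lift the activation to $\mathbb S_n/(H_1\times H_2)$, transform the two factors recursively, and merge the results. Merging involves only Littlewood–Richardson multiplicities, which are at most $2^{n/2}$. We then delete the redundant columns that the lift created. This is free, and it stops the redundancy from multiplying across the recursion tree.

The resulting cost per entry is $2^{O(n\log\log n)}$, which is too much when $N$ is small compared to $n!$. We therefore first split off the large alternating groups contained in $H$. They can be merged cheaply, and they cover all but $O(\log N/\log\log N)$ points. The appendices give the details.

### 3.2 Isometric transforms

The transform $\Phi_M$ need not be orthogonal, and we make no claim about the exact cost of its inverse. A layer never needs that inverse, even during training. If $h$ is the gradient with respect to $\phi(f)$, and $(G_\lambda)=\Phi_{M'}h$, then the gradients with respect to $W_\lambda$ and $f$ are $F_\lambda^\top G_\lambda$ and $\Phi_M^\top\big((G_\lambda W_\lambda^\top)_\lambda\big)$.

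When norm preservation or inversion is wanted, twice as many columns suffice.

**Theorem 3.** *Every signed permutation action of dimension at most $N$ and type $\tau$ has a Fourier embedding $U$ with $U^\top U=I$ and $r_\lambda\le2\tau_\lambda$ that has the following property. For each $0<\delta\le1/2$ there is an exactly equivariant linear map $U_\delta$ with $\|U-U_\delta\|\le\delta$ in operator norm and*
$$L(U_\delta),\ L(U_\delta^\top)\ \le\ N^{1+O(\varepsilon(N))}\log(1/\delta).$$

## 4 Covariant products

Activations can also be combined by taking their tensor product, as Thiede et al. suggest for compositional networks. The product of two Fourier space activations is a direct sum of blocks $V_\lambda\otimes V_\mu$. Returning such a block to Fourier form is the *Clebsch–Gordan transform* of $\mathbb S_n$, and its multiplicities are the Kronecker coefficients. Olver (2022) gives a numerical method for finding the matrix of this transform. Our concern is the cost of applying it.

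**Theorem 4.** *The conclusions of Theorem 1, Corollary 2 and Theorem 3 also hold for direct sums of actions $V_\lambda\otimes V_\mu$ in the product basis. In particular, for all $\lambda,\mu\vdash n$, there is an exact Clebsch–Gordan transform of $V_\lambda\otimes V_\mu$ that costs $N^{1+O(\varepsilon(N))}$ operations, where $N=d_\lambda d_\mu$.*

## 5 Conclusions

The Fourier space description of permutation equivariant layers can be used at almost linear cost for every permutation action, and for products of Fourier space activations. Any further polynomial cost of a general layer comes from its weight multiplications.

The results are asymptotic and nonuniform: $\varepsilon(N)$ decays slowly, and we do not count the one-time work of finding the program for a given action. For the special actions listed in the Introduction, the earlier algorithms have smaller overhead. We leave open whether polylogarithmic overhead is possible for all actions, and whether an exact, square, orthogonal transform can be computed in almost linear time.

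## References

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

Bruinsma, C., Posta, P. M., Stokvis, J., Grinko, D., and Ozols, M. Quantum Fourier transform toolbox. arXiv:2608.28573, 2026.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. *Algebraic Complexity Theory*. Springer, 1997.

Clausen, M. Fast generalized Fourier transforms. *Theoret. Comput. Sci.* 67, 1989.

Clausen, M. and Hühne, P. Linear time Fourier transforms of $S_{n-k}$-invariant functions on the symmetric group $S_n$. *ISSAC*, 2017.

Cohen, T. and Welling, M. Group equivariant convolutional networks. *ICML*, 2016.

Dixon, J. D. and Mortimer, B. *Permutation Groups*. Springer, 1996.

Godfrey, C., Rawson, M. G., Brown, D., and Kvinge, H. Fast computation of permutation equivariant layers with the partition algebra. arXiv:2303.06208, 2023.

Hansen, M., Koyama, M., McDermott, M. B. A., Orrison, M. E., and Wolff, S. Computational bounds for doing harmonic analysis on permutation modules of finite groups. *J. Fourier Anal. Appl.* 27, 2021.

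Iglesias, R. and Natale, M. A fast Fourier transform for the Johnson graph. arXiv:1912.09243, 2019.

James, G. and Kerber, A. *The Representation Theory of the Symmetric Group*. Addison-Wesley, 1981.

Kempe, J., Pyber, L., and Shalev, A. Permutation groups, minimal degrees and quantum computing. *Groups Geom. Dyn.* 1, 2007.

Kondor, R. and Trivedi, S. On the generalization of equivariance and convolution in neural networks to the action of compact groups. *ICML*, 2018.

Larsen, M. and Shalev, A. Characters of symmetric groups: sharp bounds and applications. *Invent. Math.* 174, 2008.

Maron, H., Ben-Hamu, H., Shamir, N., and Lipman, Y. Invariant and equivariant graph networks. *ICLR*, 2019.

Maslen, D. K. The efficient computation of Fourier transforms on the symmetric group. *Math. Comp.* 67, 1998.

Olver, S. Representations of the symmetric group are decomposable in polynomial time. arXiv:2211.12592, 2022.

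Pago, B. Lower bounds for Choiceless Polynomial Time via symmetric XOR-circuits. arXiv:2302.05426, 2023.

Pan, H. and Kondor, R. Permutation equivariant layers for higher order interactions. *AISTATS*, 2022.

Pearce-Crump, E. Permutation equivariant neural networks for symmetric tensors. arXiv:2503.11276, 2025.

Praeger, C. E. and Saxl, J. On the orders of primitive permutation groups. *Bull. London Math. Soc.* 12, 1980.

Ravanbakhsh, S., Schneider, J., and Póczos, B. Equivariance through parameter-sharing. *ICML*, 2017.

Scott, L. L. Representations in characteristic $p$. *Proc. Sympos. Pure Math.* 37, 1980.

Sverdlov, Y., Springer, I., and Dym, N. Revisiting multi-permutation equivariance through the lens of irreducible representations. arXiv:2410.06665, 2024.

Teyssier, L. and Thévenin, P. Characters of symmetric groups: sharp bounds on virtual degrees and the Witten zeta function. arXiv:2411.04347, 2024.

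Thiede, E. H., Hy, T. S., and Kondor, R. The general theory of permutation equivarant neural networks and higher order graph variational encoders. arXiv:2004.03990, 2020.

Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. Deep sets. *NeurIPS*, 2017.

## Appendix A: Supporting propositions

We use the following known results.

- **Pieri's rule** (James & Kerber, 1981). The representation induced from $V_\mu\otimes V_{(b)}$ is the multiplicity-free sum of those $V_\lambda$ for which $\lambda$ arises from $\mu$ by adding $b$ boxes, no two in one column. For the sign representation $V_{(1^b)}$, replace "column" by "row".
- **Praeger and Saxl (1980).** A primitive group of degree $m$ that does not contain $\mathrm{Alt}_m$ has order less than $4^m$.
- **Scott's lemma (1980).** Suppose a subgroup of a finite product of nonabelian finite simple groups projects onto every factor. Then the factors can be partitioned into classes so that the subgroup is the direct product of its projections to the classes, and each of these projections maps isomorphically onto every factor in its class.
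- **Elementary facts** (Dixon & Mortimer, 1996). For $m\ge7$, every automorphism of $\mathrm{Alt}_m$ is conjugation by an element of $\mathbb S_m$. If $B$ and $B'$ intersect and each has at least three points, then $\mathrm{Alt}(B)$ and $\mathrm{Alt}(B')$ generate $\mathrm{Alt}(B\cup B')$. If the supports of two permutations share exactly one point, their commutator is a 3-cycle.
- **Batson, Spielman and Srivastava (2012).** Let vectors $v_i$ span $\mathbb R^\tau$, and let $g\ge2$ be an integer. There are weights $s_i\ge0$, at most $g\tau$ of them nonzero, such that
$$\sum_i v_iv_i^\top\preceq\sum_i s_iv_iv_i^\top\preceq\gamma(g)\sum_i v_iv_i^\top,\qquad \gamma(g)=\Big(\frac{\sqrt g+1}{\sqrt g-1}\Big)^2.$$

We also need the following inequality for positive integers $b_1\le\dots\le b_q$:
$$\frac{(b_1+\dots+b_q)!}{b_1!\cdots b_q!}=\prod_{i<q}\binom{b_i+\dots+b_q}{b_i}\ge2^{b_1+\dots+b_{q-1}}. \tag{2}$$

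The *redundancy* of a Fourier embedding $\Phi$ is its number of outputs divided by its number of inputs. Its *distortion* is the ratio of the largest to the smallest eigenvalue of $\Phi^\top\Phi$. We call $\Phi$ *stable* if its distortion is at most $e^2$. A direct sum of stable embeddings is stable once each summand is scaled to have norm one.

For $K\le H$, the *lift* $M_H\to M_K$ is given by $\tilde f(\sigma K)=f(\sigma H)$. It is an equivariant multiple of an isometry. It costs nothing and multiplies the dimension by $[H:K]$. Conjugating $H$ only reorders the coordinates of $M_H$.

**Proposition 5.** *Let $\Phi$ be a Fourier embedding of an action of type $\tau$.*

*(a) Deleting a fixed set of columns turns $\Phi$ into a Fourier transform.*

*(b) For every integer $g\ge2$, deleting and rescaling columns turns $\Phi$ into a Fourier embedding with $r_\lambda\le g\tau_\lambda$, while multiplying the distortion by at most $\gamma(g)$.*

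*Neither step increases the cost.*

**Proof.** Let $f\mapsto(F_\lambda)$ be an orthogonal Fourier transform. By (1), $\Phi f=(F_\lambda C_\lambda)_\lambda$ for fixed matrices $C_\lambda\in\mathbb R^{\tau_\lambda\times r_\lambda}$. Injectivity means that each $C_\lambda$ has rank $\tau_\lambda$. For (a), keep $\tau_\lambda$ linearly independent columns of each.

For (b), apply the theorem of Batson et al. to the columns of $C_\lambda$, multiply column $i$ by $\sqrt{s_i}$, and delete it if $s_i=0$. Since
$$\|\Phi f\|^2=\sum_\lambda\operatorname{tr}(F_\lambda C_\lambda C_\lambda^\top F_\lambda^\top),$$
the new map $\Phi'$ satisfies $\|\Phi f\|^2\le\|\Phi'f\|^2\le\gamma(g)\|\Phi f\|^2$. ∎

Let $M_1$ and $M_2$ be actions of $\mathbb S_a$ and $\mathbb S_b$, and put $n=a+b$. Their *induction product* $M_1\star M_2$ consists of families $(f_A)$, with one $f_A\in M_1\otimes M_2$ for each $a$-element subset $A$ of $[n]=\{1,\dots,n\}$. The action is
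$$(\sigma f)_{\sigma A}=\big(T^1_{\sigma_A}\otimes T^2_{\sigma_{A^c}}\big)f_A,$$
where $\sigma_A\in\mathbb S_{|A|}$ is the bijection $A\to\sigma A$ read through the increasing enumerations of the two sets.

This is the representation induced from $\mathbb S_a\times\mathbb S_b$. The product distributes over direct sums and preserves signed permutation actions. Up to reordering coordinates, $M_{H_1}\star M_{H_2}=M_{H_1\times H_2}$, since the left side is a transitive permutation action with stabilizer $H_1\times H_2$.

The next proof uses a familiar principle: the change between bases adapted to consecutive subgroups is block diagonal (Iglesias & Natale, 2019; Hansen et al., 2021). Bruinsma et al. (2026) use a related Mackey recursion for quantum circuits.

**Proposition 6.** *(a) For $\mu\vdash a$ and $\nu\vdash b$, the action $V_\mu\star V_\nu$ has an orthogonal Fourier transform that costs at most $n^22^{n/2}$ per entry. If $V_\nu$ is the trivial or the sign representation, it costs at most $2a^2$ per entry.*

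*(b) For $i=1,2$, let $\Phi_i$ be a Fourier embedding of $M_i$ with redundancy $g_i$ and cost per entry $c_i$. Then $M_1\star M_2$ has a Fourier embedding with redundancy $g_1g_2$, distortion equal to the product of the two distortions, and cost per entry at most*
$$c_1+g_1c_2+g_1g_2\,\theta .$$
*Here $\theta=n^22^{n/2}$, and one may take $\theta=2a^2$ if all columns of $\Phi_2$ are of trivial or sign type. If both $\Phi_i$ are orthogonal, so is the result.*

**Proof.** (a) We use induction on $n$. If $a=0$ or $b=0$, there is nothing to compute. Otherwise, restrict to $\mathbb S_{n-1}$ and separate the sets $A$ that contain $n$ from those that do not. If $\sigma$ fixes $n$ and $n\in A$, then $\sigma_A$ fixes $a$ and restricts to $\sigma_{A\setminus\{n\}}$. The same holds for $A^c$. So, after reordering coordinates, the restriction equals
$$\bigoplus_{\mu^-}V_{\mu^-}\star V_\nu\ \oplus\ \bigoplus_{\nu^-}V_\mu\star V_{\nu^-}. \tag{3}$$
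Transforming these summands recursively gives an orthogonal Fourier transform $\Psi$ for $\mathbb S_{n-1}$.

Let $U$ be any orthogonal Fourier transform of $V_\mu\star V_\nu$ for $\mathbb S_n$. By the branching property of Young's orthogonal form, $U$ is also a Fourier transform for $\mathbb S_{n-1}$ after its outputs are reordered. By (1), $U\Psi^{-1}$ multiplies the Fourier matrix indexed by $\kappa\vdash n-1$ by an $r_\kappa\times r_\kappa$ matrix, where $r_\kappa$ is the multiplicity of $V_\kappa$ in (3). This last step costs at most
$$\sum_\kappa d_\kappa r_\kappa(r_\kappa-1). \tag{4}$$

Suppose $V_\kappa$ occurs $c$ times in a summand $V_\alpha\star V_\beta$ of (3). Comparing dimensions gives $c\,d_\kappa\le2^nd_\alpha d_\beta$. Frobenius reciprocity gives $c\,d_\alpha d_\beta\le d_\kappa$. Hence $c\le2^{n/2}$. There are at most $n$ summands, so (4) is at most $n2^{n/2}$ per entry. The first bound follows by induction.

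Now let $V_\nu$ be trivial or sign. Let $D$ be the total dimension, $D'$ the dimension of the first sum in (3), and $r'_\kappa$ the multiplicity of $V_\kappa$ in that sum. The first sum has at most $a$ summands and the second has one. All of them are multiplicity-free by Pieri's rule. Thus $r_\kappa\le r'_\kappa+1\le a+1$, and (4) is at most
$$(a+1)\sum_\kappa d_\kappa r'_\kappa=(a+1)D'.$$
By induction, and since $a\ge1$, the total cost is at most
$$2(a-1)^2D'+2a^2(D-D')+(a+1)D'\le2a^2D.$$

(b) Apply $\Phi_1\otimes I$ and then $I\otimes\Phi_2$ to every $f_A$. This costs at most $c_1+g_1c_2$ per entry and maps $M_1\star M_2$ equivariantly into a direct sum of actions $V_\mu\star V_\nu$. Distortions multiply under tensor products. Now apply (a) to each summand. ∎

The following proposition is the structural core of the argument. The passage from blocks to diagonal products of alternating groups is in the spirit of Kempe et al. (2007, Section 5). We write $\mathrm{Sym}(A)$ for the group of permutations that fix every point outside $A$.

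**Proposition 7.** *Let $n\ge12$ and $t=\lceil\log n\rceil$. For every $H\le\mathbb S_n$ there is a partition $[n]=A\sqcup B$ with $|A|,|B|\le2n/3$ such that*
$$\big[H:(H\cap\mathrm{Sym}(A))\times(H\cap\mathrm{Sym}(B))\big]\le(32t^2)^n.$$

**Proof.** Note that $4\le t\le n/3$.

*Cells and clusters.* Each orbit of $H$ with at most $t$ points is declared a *cell*. In each larger orbit, choose a block of imprimitivity $\Delta$ that is minimal subject to $|\Delta|>t$. Then choose a block $\Delta'$ that is maximal subject to $\Delta'\subsetneq\Delta$. Singletons and whole orbits count as blocks. Call the $H$-translates of $\Delta$ *clusters*, and those of $\Delta'$ *cells*.

The cells partition $[n]$ and have at most $t$ points each. There are at most $n/t$ clusters. By the maximality of $\Delta'$, the stabilizer of a cluster $\Delta$ induces a primitive group $P_\Delta$ on the $m_\Delta$ cells inside it. Clearly $\sum_\Delta m_\Delta\le n$.

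Call a cluster *giant* if $m_\Delta\ge7$ and $P_\Delta$ contains the alternating group. For all other clusters $|P_\Delta|\le4^{m_\Delta}$, either by the Praeger–Saxl bound or because $m!\le4^m$ for $m\le6$.

*A normal subgroup.* Let $K$ consist of the elements of $H$ that fix every cluster setwise, fix every cell outside the giant clusters setwise, and permute the cells of each giant cluster evenly. These conditions are invariant under conjugation, so $K$ is normal in $H$. The first condition defines a subgroup of index at most $n^{n/t}\le2^n$. The other two multiply the index by at most $\prod_\Delta4^{m_\Delta}\le4^n$.

Let $R$ be the kernel of the action of $K$ on cells. Since cells have at most $t$ points, $|R|\le t^n$. Therefore
$$|H|\le(8t)^n\,|K/R|. \tag{5}$$

By normality, the group that $K$ induces on the cells of a giant cluster is either trivial or alternating. Call the cluster *active* in the second case. Then $K/R$ is a subgroup of $\prod_{\Delta\text{ active}}\mathrm{Alt}_{m_\Delta}$ that projects onto each factor. Scott's lemma divides the active clusters into classes $j$ such that
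$$K/R\cong\prod_j\mathrm{Alt}_{m_j}.$$
Each cluster of class $j$ has $m_j\ge7$ cells. By the description of the automorphisms of $\mathrm{Alt}_{m_j}$, we can number these cells by $[m_j]$ so that the $j$'th factor acts naturally on every cluster of class $j$. That factor fixes all other cells.

*The partition.* Let $E_{j,i}$ be the union of the cells numbered $i$ in the clusters of class $j$. For fixed $j$ these sets are disjoint and of equal size, so $|E_{j,i}|\le n/7$. Together with the cells outside the active clusters, they partition $[n]$ into pieces of size at most $n/3$.

Collect pieces until their union $A$ first has at least $n/3$ points, and let $B$ be its complement. Then $|A|,|B|\le2n/3$. Put $I_j=\{i:E_{j,i}\subseteq A\}$ and $x_j=|I_j|$.

*Elements supported on one side.* By Bertrand's postulate there is a prime $p$ with $t<p\le2t$, and $p\ge5$. Suppose $x_j\ge p$, and regard a $p$-cycle on $I_j$ as an element of the $j$'th factor of $K/R$. It has a preimage $h\in K$ whose order is a power of $p$: take the $p$-part of any preimage.

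The element $h$ fixes each cell in $B$ setwise. Its nontrivial cycles have length at least $p$, while cells have fewer than $p$ points. Hence $h$ fixes $B$ pointwise.

The $p$-cycles generate the simple group $\mathrm{Alt}(I_j)$. So the image of $K\cap\mathrm{Sym}(A)$ in $K/R$ contains $\prod_{j:\,x_j\ge p}\mathrm{Alt}(I_j)$. We have $x!/2\ge x!/p^x$ for $x\ge p$, and $1\ge x!/p^x$ for $x<p$. Thus
$$|H\cap\mathrm{Sym}(A)|\ge\prod_j\frac{x_j!}{p^{x_j}}.$$
The same argument applies to $B$, with $m_j-x_j$ in place of $x_j$. Since $x!(m-x)!\ge m!/2^m$,
$$|H\cap\mathrm{Sym}(A)|\,|H\cap\mathrm{Sym}(B)|\ge\prod_j\frac{m_j!}{(2p)^{m_j}}\ge\frac{|K/R|}{(4t)^n}.$$
Combining this with (5) proves the claim. ∎

**Proposition 8.** *For every $H\le\mathbb S_n$, the action $M_H$ has a stable Fourier embedding with redundancy at most $(2n+1)^2$ and cost per entry $2^{O(n\log\log(n+4))}$.*

**Proof.** For $n<12$, use any orthogonal Fourier transform. Now fix $n\ge12$, and put $g=(2n+1)^2$ and $\gamma=\gamma(g)=(1+1/n)^2$.

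For $1\le m\le n$ and $K\le\mathbb S_m$, call an embedding of $M_K$ *admissible* if its redundancy is at most $g$ and its distortion is at most $\gamma^{m-1}$. Orthogonal transforms are admissible. Let $C(m)$ be the least number $\ge1$ such that every subgroup of every $\mathbb S_{m'}$ with $1\le m'\le m$ has an admissible embedding of cost per entry at most $C(m)$. Then $C(11)\le11!$.

Let $12\le m\le n$ and $K\le\mathbb S_m$. Proposition 7 gives a subgroup $K_1\times K_2$ with degrees $a,b\le2m/3$ and $a+b=m$. Perform three steps.

1. Lift from $M_K$ to $M_{K_1}\star M_{K_2}$.
2. Apply Proposition 6(b) to admissible embeddings of the two factors.
3. Reduce the redundancy to at most $g$ by Proposition 5(b).

The distortion is at most $\gamma^{a-1}\gamma^{b-1}\gamma=\gamma^{m-1}$, so the result is admissible. Its cost per entry is at most
$$\big(32\lceil\log m\rceil^2\big)^m\Big((1+g)\,C(\lfloor2m/3\rfloor)+g^2m^22^{m/2}\Big).$$
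This expression is nondecreasing in $m$ and exceeds $11!$, so it bounds $C(m)$. Hence
$$\log C(m)\le\log C(\lfloor2m/3\rfloor)+O(m\log\log m+\log n).$$
The degrees decrease geometrically, which gives $\log C(n)=O(n\log\log n+\log^2n)=O(n\log\log n)$. Finally, $\gamma^{n-1}\le e^2$. ∎

The next proposition replaces the degree $n$ by a quantity controlled by the index. Maximal alternating subsets are a classical device, and they also underlie the alternating supporting partitions of Pago (2023). The argument with 3-cycles is due to Bochert (see Dixon & Mortimer, 1996, Section 3.3).

**Proposition 9.** *Let $H\le\mathbb S_n$ have sufficiently large index $N$. Up to conjugacy, $H$ contains a subgroup*
$$H'=K\times\mathrm{Alt}_{b_1}\times\dots\times\mathrm{Alt}_{b_q},$$
*where $K\le\mathbb S_u$, $q\ge0$, $3\le b_1\le\dots\le b_q$ and $u+\sum_i b_i=n$, such that*

*(i) $[H:H']\le N^{O(1/\log\log N)}$;*

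*(ii) $u=O(\log N/\log\log N)$;*

*(iii) $u+b_1+\dots+b_{q-1}=O(\log N)$.*

**Proof.** Put $s=\lceil\log\log N\rceil\ge3$. Call a set $B$ *full* if $|B|\ge3$ and $\mathrm{Alt}(B)\le H$. The union of two intersecting full sets is full. So the maximal full sets are disjoint, and $H$ permutes them.

Let $B_1,\dots,B_q$ be the maximal full sets with at least $s$ points, in order of size, and put $b_i=|B_i|$. Let $\Omega$ be the complement of their union, and put $u=|\Omega|$ and $K=H\cap\mathrm{Sym}(\Omega)$.

(i) The elements of $H$ that fix each $B_i$ setwise and act evenly on it form the group $H'=K\times\prod_i\mathrm{Alt}(B_i)$. Hence $[H:H']\le2^qq!\le2(q!)^2$.

Choose distinct points $z_{i,1},\dots,z_{i,s}$ in each $B_i$, and let
$$Q=\prod_{j=2}^s\mathrm{Sym}(\{z_{1,j},\dots,z_{q,j}\}).$$
An element of $Q\cap H$ fixes $z_{i,1}$. It therefore maps $B_i$ to itself, and so it fixes every $z_{i,j}$. Thus $Q\cap H=1$, and $(q!)^{s-1}=|Q|\le N$. It follows that $[H:H']\le2N^{2/(s-1)}$.

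(ii) Every maximal full set inside $\Omega$ has fewer than $s$ points. Color $\Omega$ with $s$ colors so that the points of each such set get distinct colors. The color-preserving subgroup $K_0$ of $K$ has index at most $s^u$. It contains no 3-cycle, because the support of a 3-cycle in $H$ is full.

Let $\Sigma\subseteq\Omega$ be a set of largest size with $K_0\cap\mathrm{Sym}(\Sigma)=1$. Suppose $|\Sigma|<u/2$. Then $\Omega\setminus\Sigma$ is larger than $\Sigma$, so it supports a nonidentity element $h\in K_0$. Let $z$ be a point moved by $h$. The set $\Sigma\cup\{z\}$ also supports a nonidentity element $h'\in K_0$, and $h'$ must move $z$. The two supports meet exactly in $z$, so the commutator of $h$ and $h'$ is a 3-cycle in $K_0$. This is a contradiction.

Hence $|\Sigma|\ge u/2$. Since $[\mathrm{Sym}(\Omega):K]\le N$,
$$Ns^u\ge[\mathrm{Sym}(\Omega):K_0]\ge|\Sigma|!\ge\Big(\frac u{2e}\Big)^{u/2}.$$
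If $u<\sqrt{\log N}$, then (ii) holds. Otherwise $\log\big(u/(2es^2)\big)\ge\frac13\log\log N$ for large $N$, and the displayed inequality gives $u\le6\log N/\log\log N$.

(iii) By (2),
$$2^{b_1+\dots+b_{q-1}}\le\frac{n!}{u!\,b_1!\cdots b_q!}\le[\mathbb S_n:H'].$$
The right side is $N^{O(1)}$ by (i). Now add (ii). ∎

**Proposition 10.** *Every signed permutation action of dimension at most $N$ has a stable Fourier embedding of cost $N^{1+O(\varepsilon(N))}$.*

**Proof.** The function $N^{\varepsilon(N)}$ is eventually increasing, and it eventually exceeds every fixed power of $\log N$. Actions of bounded dimension have orthogonal transforms of bounded cost. So a bound of $N^{O(\varepsilon(N))}$ per entry passes from summands to direct sums.

A signed permutation action permutes the vectors $\pm e_i$. The map $f\mapsto(\langle f,v\rangle)_{v=\pm e_i}$ is a cost-free equivariant multiple of an isometry into a permutation action of twice the dimension. Splitting that action into orbits, we see that it suffices to treat $M_H$ with $[\mathbb S_n:H]=N$ large.

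Lift to the subgroup $H'$ of Proposition 9. By (i), this multiplies the dimension by $N^{O(1/\log\log N)}$. We have
$$M_{H'}=\big(\cdots(M_K\star M_{\mathrm{Alt}_{b_1}})\star\cdots\big)\star M_{\mathrm{Alt}_{b_q}}.$$
By Proposition 8 and (ii), $M_K$ has a stable embedding with redundancy $g=O(\log^2N)$ and cost per entry
$$2^{O(u\log\log(u+4))}=N^{O(\varepsilon(N))}.$$

Each $M_{\mathrm{Alt}_b}$ has two coordinates. Their normalized sum and difference form an orthogonal Fourier transform onto the trivial and sign representations, at a cost of one per entry.

Attach these factors one at a time using Proposition 6(b). Redundancy and distortion do not change. Step $i$ adds at most $g(1+2a_i^2)$ to the cost per entry, where $a_i=u+b_1+\dots+b_{i-1}$. By (iii), both $a_i$ and $q$ are $O(\log N)$. So all the steps together add $O(\log^5N)$ per entry, and the total cost is $N^{1+O(\varepsilon(N))}$. ∎

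## Appendix B: Proofs

**Proof of Theorem 1.** Apply Proposition 5(a) to the embedding from Proposition 10. This gives a Fourier transform $\Phi_M$ of the stated cost. The transposition principle gives the bound for $\Phi_M^\top$.

All the actions involved are orthogonal, so the transpose of an equivariant map is equivariant. Therefore
$$\phi\mapsto(\Phi_{M'}^\top)^{-1}\,\phi\,\Phi_M^{-1}$$
is a bijection from the equivariant maps $M\to M'$ to the equivariant maps between the two spaces of Fourier matrices. By (1), each of the latter equals $m_W$ for a unique $W$. ∎

**Proof of Corollary 2.** Theorem 1 shows that every equivariant $\phi$ satisfies $L(\phi)\le L(m_W)+N^{1+O(\varepsilon(N))}$ for some $W$. Conversely, given $W$, the map $\phi=\Phi_{M'}^{-1}m_W(\Phi_M^\top)^{-1}$ is equivariant, and $m_W=\Phi_{M'}\,\phi\,\Phi_M^\top$. Hence $L(m_W)\le L(\phi)+N^{1+O(\varepsilon(N))}$. Finally, direct multiplication gives $L(m_W)\le\sum_\lambda d_\lambda\tau_\lambda\tau'_\lambda$. ∎

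**Proof of Theorem 3.** Apply Proposition 5(b) with $g=2$ to the embedding from Proposition 10. The result $\Phi$ has $r_\lambda\le2\tau_\lambda$ and distortion at most $\gamma(2)e^2<252$. It has at most $2N$ outputs, so both $\Phi$ and $\Phi^\top$ cost $N^{1+O(\varepsilon(N))}$.

Scale $\Phi$ to have norm one and put $Z=I-\Phi^\top\Phi$. Then $0\preceq Z\preceq\frac{251}{252}I$. Define
$$U=\Phi(I-Z)^{-1/2}=\Phi\sum_{j\ge0}\binom{2j}{j}4^{-j}Z^j.$$
Every term is equivariant, and $U^\top U=I$. The coefficients are at most one, so keeping only the terms with $j<J$ causes an error of at most $252\,(251/252)^J$. Choose $J=O(\log(1/\delta))$ to make this at most $\delta$, and let $U_\delta$ be the truncated sum. By Horner's rule, $U_\delta$ and $U_\delta^\top$ each need $O(J)$ applications of $\Phi$ and $\Phi^\top$, and $O(JN)$ further operations. ∎

**Proof of Theorem 4.** The three proofs above use only the conclusion of Proposition 10, and that conclusion passes to direct sums. So it suffices to find a stable Fourier embedding of $V_\lambda\otimes V_\mu$ of cost $N^{1+O(\varepsilon(N))}$ when $N=d_\lambda d_\mu$ is large. We do this by embedding each factor in a slightly larger signed permutation action.

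For each diagonal box $(i,i)$ of $\lambda$, put $a_i=\lambda_i-i$ and $b_i=\lambda'_i-i$, where $\lambda'$ is the transposed diagram. The *virtual degree* of Larsen and Shalev (2008) is
$$D(\lambda)=\frac{(n-1)!}{\prod_i a_i!\,b_i!}.$$
Teyssier and Thévenin (2024, Theorem 1.5) prove that there is an absolute constant $C$ such that, for all $n\ge2$ and all $\lambda\vdash n$,
$$D(\lambda)\le d_\lambda^{\,1+C/\ln n}. \tag{6}$$

Assume $\lambda_1\ge\lambda'_1$. In the other case, exchange rows with columns and trivial with sign representations in what follows. Cut the diagram into row segments of lengths $a_i+1$ and column segments of lengths $b_i$, omitting empty segments. Let $Y_\lambda$ be the induction product of the trivial actions for the row segments and the sign actions for the column segments, taken in order of increasing length. This is a signed permutation action of dimension
$$y_\lambda=\frac{n!}{\prod_i(a_i+1)!\,b_i!}.$$

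Adding the segments in the order first row, first column, second row, and so on, produces a chain of diagrams ending at $\lambda$. Induction products are associative and commutative up to isomorphism, so Pieri's rule shows that $Y_\lambda$ contains $V_\lambda$.

The longest segment has length $\lambda_1$. Put $\ell=n-\lambda_1$. By (2), $\ell\le\log y_\lambda$. Therefore
$$y_\lambda\le\frac n{\lambda_1}D(\lambda)\le(1+\log y_\lambda)\,D(\lambda),$$
which implies
$$y_\lambda=O\big(D(\lambda)\log(2D(\lambda))\big). \tag{7}$$

Building $Y_\lambda$ takes at most $\ell$ products, and in each of them the left factor has degree at most $\ell$. By Proposition 6(b), $Y_\lambda$ has an orthogonal Fourier transform of cost at most $2\ell^3y_\lambda$. Transpose it, and set all inputs to zero except one column of type $\lambda$. This gives an equivariant isometry $J_\lambda\colon V_\lambda\to Y_\lambda$ of cost $O(y_\lambda\log^3(2y_\lambda))$.

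Construct $J_\mu$ in the same way, and put $y=y_\lambda y_\mu\ge N$. Since $N\le n!$, we have $1/\ln n=O(1/\log\log N)$. So (6) and (7) give
$$y\le N^{1+O(1/\log\log N)}.$$
The isometry $J_\lambda\otimes J_\mu$ costs at most $d_\mu L(J_\lambda)+y_\lambda L(J_\mu)=O(y\log^3y)$. It maps into $Y_\lambda\otimes Y_\mu$, which is a signed permutation action of dimension $y$. Composing it with the embedding from Proposition 10 gives a stable Fourier embedding of $V_\lambda\otimes V_\mu$ of cost $y^{1+O(\varepsilon(y))}=N^{1+O(\varepsilon(N))}$. ∎
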